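# CONVERGENCE OR BREAKDOWN OF A QUASI-NEWTON ESTIMATOR FOR COUNTING PROCESSES WITH ANALYTIC PERIODIC INTENSITY

Claude

*Autonomous unpublished manuscript*

A counting process is observed whose intensity is linear in an unknown parameter vector. In 1984 Spreij derived a quasi-Newton recursion for this model, but replaced it by least squares because its convergence could not be established. We ask whether the original recursion can fail in any other way than by ceasing to exist. For nonrandom, analytic, periodic, linearly independent regressors and a positive intensity, it cannot: almost surely the solution either breaks down in finite time or converges to the true parameter. Conditionally on survival it is asymptotically efficient. With two or more parameters, breakdown has positive probability from every initial value, but a restart rule without tuning constants gives almost sure convergence. For regressors chosen by feedback the dichotomy is false.

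2020 MATHEMATICS SUBJECT CLASSIFICATION: 60G55, 62L20, 62M05, 93E12.

KEY WORDS & PHRASES: counting process, recursive maximum likelihood, breakdown, zero-one law.

## 1. Introduction

Arrival streams with a daily or yearly cycle are commonly modelled by a counting process whose intensity is a linear combination of known periodic functions. With one unknown coefficient the maximum likelihood estimator satisfies an exact recursion. Spreij [7, (3.8), (3.13)] extended that recursion to several coefficients and noticed that the extension keeps the conservation laws of the scalar case. He was unable to verify a summability condition on its gains, and proved convergence of a least squares algorithm instead. Consistent and asymptotically normal recursions for the same model followed in [8,9]. As far as we know, the behaviour of the original recursion has remained undetermined.

The usual theory does not decide it. Convergence theorems for such algorithms generally assume that the iterates return to a compact set where the equations are regular [4], or control them by some truncation [1,6,10]. Here the equations divide by the estimated intensity, which may approach zero. Moreover the estimated Hessian is a difference of two increasing processes, so it has no evident lower bound. A different instability, for filters with a logarithmic link and a moving state, is studied in [5].

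We ask whether the mere existence of the solution for all time forces it to be consistent. For nonrandom analytic periodic regressors, linearly independent and with positive intensity, we prove that it does, in every dimension and from every initial value. No bound on the iterates or on their distance from the singularity is assumed. The overall scheme is that of the extinction-or-explosion theorems of population dynamics [3]: from a bad state, a bounded number of well placed events destroys the solution. The difficulty is that a narrow escape can add an arbitrarily large matrix to the estimated Hessian and so freeze the estimate at a wrong value. A feedback regressor can arrange such escapes forever. We show that an analytic periodic one cannot.

Section 2 describes the model and the algorithm. Section 3 gives a convergence criterion for adapted regressors, and the feedback example. The dichotomy is proved in section 4, and section 5 treats the probability of breakdown.

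## 2. Preliminary results

**2.1 The model.** Let $n$ be a counting process with intensity $\lambda_t=p_0^T\phi_t$ relative to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. Here $p_0\in\mathbb R^m$, $m\ge2$, and $\phi$ is adapted and right continuous with left limits. We use one of two assumptions.

**(G)** $\phi$ is bounded, $\lambda$ is bounded away from zero, and $t^{-1}\int_0^t\phi_s\phi_s^T\lambda_s^{-1}ds\to\Gamma$ a.s., where $\Gamma$ is nonrandom and positive definite.

**(P)** $\phi$ is nonrandom, real analytic and periodic, its components are linearly independent, and $\lambda>0$.

Assumption (P) implies (G). The matrix $\Gamma$ is the Fisher information per unit time.

**2.2 Algorithm.** Put $f_t=\phi_t^T\hat p_t$ and $\gamma_t=Q_t\phi_t/f_t$. The recursion (3.8), (3.13) of [7] is

$$d\hat p_t=\gamma_{t-}\,dn_t-Q_t\phi_t\,dt,\tag{2.1}$$

$$dQ_t=\gamma_{t-}\gamma_{t-}^T\,dn_t-2f_t\gamma_t\gamma_t^T\,dt.\tag{2.2}$$

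The initial values are nonrandom, with $Q_0$ positive definite and $f_0>0$. Between events $Q$ decreases and $\hat p$ has bounded velocity. Hence there is a unique solution up to the *breakdown time* $\zeta$, the first $t$ with $f_{t-}\le0$ or $f_t\le 0$. The condition left unverified in [7] is

$$\int_0^\infty|\gamma_{t-}|^2dn_t<\infty.\tag{2.3}$$

From now on left limits in integrands are understood.

**2.3 Normalization.** The equations keep their form when $dt,\phi$ are replaced by $\lambda\,dt,\phi/\lambda$, and also under linear changes of the parameter. Both operations preserve (G) and (P). The first turns $n$ into a standard Poisson process [2]. In all proofs, except in 3.3, we may therefore assume

$$p_0^T\phi_t=1,\qquad \Gamma=I,\qquad |p_0|=1.$$

We write $\tilde n_t=n_t-t$. Under (P), $L$ denotes the period and $\langle\cdot\rangle$ the average over a period, so that $\langle\phi\phi^T\rangle=I$ and $\langle\phi\rangle=p_0$. The letters $c,C$ denote positive constants that may change from line to line.

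**2.4 Identities.** Define

$$S=Q^{-1},\quad \Phi=S\hat p,\quad \nu=\Phi^T\hat p,\quad q=\phi^TQ\phi,\quad g=q/f,\quad y=1/(f^2+q).$$

Before $\zeta$ we have

$$dS=\phi\phi^T(2f^{-1}dt-y\,dn),\qquad d\Phi=\phi\,dt,\qquad d\nu=dn.\tag{2.4}$$

Between events this follows by differentiation. At an event it follows from the Sherman–Morrison formula and $\gamma^T\Phi=1$. The last two identities are the conservation laws of [7].

An event leaves $\gamma$ unchanged if $\phi$ does not change. Thus, for continuous $\phi$, the effect of $N$ events in an interval whose length tends to zero converges to

$$(\hat p,Q)\mapsto(\hat p+N\gamma,\;Q+N\gamma\gamma^T).\tag{2.5}$$

## 3. A criterion for convergence

We first show that a solution which comes close to the truth stays there. Set $y=0$ after $\zeta$, and

$$H_t=\int_0^t(\phi\phi^T-I)\,ds,\qquad W_t=\int_0^t\phi\phi^T\min(y,4)\,d\tilde n.$$

Under (G) both are $o(t)$ a.s., the second by the strong law for martingales.

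**3.1 Lemma.** *Assume (G) and the normalization 2.3. There are $\rho,N_0>0$ such that the following holds on almost every path. Suppose that for some $t_1<\zeta$ and $N\ge N_0$*

*(i) $\|S_{t_1}-NI\|+|\Phi_{t_1}-Np_0|\le\rho N$,*

*(ii) $\|H_t-H_{t_1}\|+\|W_t-W_{t_1}\|\le\rho(N+t-t_1)$ for all $t\ge t_1$.*

*Then $\zeta=\infty$, $S_t/t\to I$ and $\hat p_t\to p_0$.*

Proof. Let $a_t=N+t-t_1$ and $D_t=\|S_t/a_t-I\|$. Since $\phi=\phi\phi^Tp_0$, we have $|\Phi_t/a_t-p_0|\le2\rho$. Take $\rho$ small. As long as $D_t\le4\rho$,

$$|\hat p_t-p_0|\le C(D_t+|\Phi_t/a_t-p_0|)\le C\rho,$$

and therefore $f\ge\frac12$, $y\le4$ and $q\le C/a_t$. From $2/f-1/f^2=1-(1-1/f)^2$ we get

$$2/f-y=1+O(|\hat p_t-p_0|^2+1/a_t).\tag{3.1}$$

Now (2.4) gives

$$S_t-a_tI=S_{t_1}-NI+(H_t-H_{t_1})-(W_t-W_{t_1})+\int_{t_1}^tO(|\hat p_s-p_0|^2+1/a_s)\,ds.$$

Hence $D_t\le2\rho+C(\rho^2+1/N)\le3\rho$, up to and including any first time at which $D$ would exceed $4\rho$. There is thus no such time, and $\zeta=\infty$. The same formula shows that $D_*=\limsup D_t$ satisfies $D_*\le CD_*^2$. As $D_*\le3\rho$, it vanishes. ∎

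**3.2 Theorem.** *Assume (G). Almost surely on $\{\zeta=\infty\}$ the following are equivalent:*

*(a) $g_t\to0$;*

*(b) $\hat p_t\to p_0$ and $tQ_t\to\Gamma^{-1}$.*

Proof. Clearly (b) implies (a). For the converse write $r=1/f$, so that $y=r^2/(1+gr)$. By the conservation laws the usual quadratic Lyapunov function is linear in $S$:

$$V=(\hat p-p_0)^TS(\hat p-p_0)=\nu-2p_0^T\Phi+p_0^TSp_0.$$

Consequently $dV=2(r-1)dt+(1-y)dn$, and $V$ has drift $-(1+y-2r)$.

For each $\eta>0$ there are $A,\epsilon>0$ such that

$$|r-1|+|y-1|\le\eta+A(1+y-2r)\qquad(r>0,\ 0\le g\le\epsilon).\tag{3.2}$$

Indeed, if $r\ge8$ and $g\le\frac18$ then $y\ge4r$, and any $A\ge3$ will do. If $r\le8$ and $g=0$, the left side is at most $\eta/2+(50/\eta)(r-1)^2$, while $1+y-2r=(r-1)^2$. Uniform continuity then covers small $g$.

Let $R_t=\int_0^t|r-1|\,ds+\int_0^t|y-1|\,dn$. Fix $t_1$, and let $\sigma$ be the first time after $t_1$ at which $g>\epsilon$ or breakdown occurs. Until $\sigma$ the nonnegative process $AV+R$ has drift at most $\eta$. Localization and Fatou's lemma give, on $\{\zeta>t_1\}$,

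$$E[(R_t-R_{t_1})1_{\{\sigma>t\}}\mid\mathcal F_{t_1}]\le AV_{t_1}+\eta t.$$

On $\Omega_0=\{\zeta=\infty,\ g_t\to0\}$ we have $\sigma=\infty$ for all large $t_1$. Since $\eta$ is arbitrary, $R_t/t\to0$ in probability on $\Omega_0$. By (2.4),

$$S_t=S_0+\int_0^t\phi\phi^Tds-\int_0^t\phi\phi^Td\tilde n+O(R_t).$$

So $S_t/t\to I$ a.s. on $\Omega_0$ along some sequence of times. Also $\Phi_t/t\to p_0$. Lemma 3.1 applies at a sufficiently late time of this sequence, with $N$ equal to that time. ∎

**3.3 Example.** Survival does not imply consistency under (G), even when (2.3) and the hypotheses of [7, theorem 4.2] hold as well. Let $p_0=(1,1)^T$, $\hat p_0=(3,-1)^T$, $\phi_t=(1,x_t)^T$ and $\epsilon>0$. We construct an adapted $x$ with values in $[0,4]$, equal to $1+\sin t$ outside a set of measure at most one. All the hypotheses on $\phi$ then hold. With probability at least $1-\epsilon$ we will have $\zeta=\infty$, condition (2.3), and $\hat p_{t,2}<0$ for all $t$.

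Write $\varrho_t=-\hat p_{t,1}/\hat p_{t,2}$. At an integer time $j$, set $x=\varrho_j-\tau^2$ for a short time $\tau$, and then return to $1+\sin t$. If no event intervenes, the values $p,Q$ at time $j$ become

$$p-\frac{\tau f}{f+q\tau}Q\phi,\qquad Q-\Big(1-\frac{f^2}{(f+q\tau)^2}\Big)\frac{Q\phi\phi^TQ}{q},\qquad\text{where } f=|p_2|\tau^2.$$

As $\tau\to0$ the first expression tends to $p$. The second tends to a symmetric matrix that annihilates $p^\perp$ and maps $\Phi_j$ to $p$, which is $pp^T/\nu_j$. From this limiting state the solution of (2.1), (2.2) is

$$\hat p_t=\frac{\nu_t}{p^T\Phi_t}\,p,\qquad Q_t=\frac{\hat p_t\hat p_t^T}{\nu_t},\qquad\gamma_t=\frac{\hat p_t}{\nu_t}.$$

Its direction is frozen, and $f$ stays positive provided $\varrho_j>2$ and $p_2<0$.

By continuous dependence we can take for $\tau$ the largest number $2^{-i}$, $i>j$, for which the following has conditional probability at least $1-\epsilon2^{-j-1}$. The solution exists on $[j,j+1]$, with $\hat p_{t,2}<0$ and $|\varrho_t-\varrho_j|\le2^{-j-3}$, and $|\gamma-\hat p/\nu|\le2^{-j}$ just before each event. After a first failure we make no further modifications.

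With probability at least $1-\epsilon$ there is no failure. Then $|\varrho_t-3|\le\frac14$ for all $t$. Since $\Phi_t/t\to(1,1)^T$, we get $\hat p_t/\nu_t=O(1/t)$, and (2.3) follows.

## 4. Convergence proof for periodic regressors

Throughout this section (P) is assumed.

**4.1.** A *state* is a triple $(t,p,Q)$ with $Q$ positive definite and $\phi_t^Tp>0$. It is of *class* $(a,A)$ if

$$|\Phi-ap_0|\le A,\qquad a/A\le\nu\le Aa.$$

The *silent solution* from a state is the solution in the absence of events. The *margin* of a state is

$$B=\min_s\frac{\phi_s^Tp}{|Q\phi_s|}.$$

It may be negative. If $B>0$, then $|\gamma|\le1/B$.

Along a silent solution $\max(B,1)$ grows at most at rate $3\max|\phi|$. To see this, let $\psi$ be a minimizing value of $\phi_s$ and $\theta=Q\psi/|Q\psi|$. The time derivative of $\psi^T\hat p/|Q\psi|$ equals $\phi^T\theta\,(2B\theta^T\gamma-1)$, and $B|\gamma|\le1$ when $B>0$.

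We need two deterministic lemmas. The first says that surviving a silent interval forces bounds on the state, however large $Q$ was initially.

**4.2 Lemma.** *Let $A\ge1$ and $0<d\le L$. There is a constant $C(A,d)$ with the following property. If the silent solution from a state at time $t$ of class $(a,A)$, $a\ge1$, exists on $[t,t+3L]$, then*

$$|\hat p_s|+\|Q_s\|\le C(A,d)\qquad(t+d\le s\le t+2L).$$

Proof. Put $G_s(z)=\nu-z^TQ_sz$. Then

$$G_s(\Phi_s)=0,\qquad \frac{d}{ds}G_s(z)=2(z^TQ_s\phi_s)^2/f_s\ge0.\tag{4.1}$$

No function $x^T\phi$ with $x\ne0$ vanishes on an interval. So there are $r_0,\dots,r_m\in[t,t+d]$ such that the points $z_i=\Phi_{r_i}$ satisfy

$$|x|\le C\max_i|x^T(z_i-z_0)|\qquad\text{for all }x.\tag{4.2}$$

By periodicity and compactness $C$ can be chosen independently of $t$.

For $s\ge t+d$, (4.1) gives $z_i^TQ_sz_i\le\nu$. Hence $\|Q_s\|\le C\nu$ and $|\hat p_s|\le(\nu\|Q_s\|)^{1/2}\le C\nu$. From $\nu=\Phi_s^T\hat p_s=a\,p_0^T\hat p_s+O(|\hat p_s|)$ we obtain $p_0^T\hat p_s\le C$. At $s=r_i+2L$ we have $z_i=\Phi_s-2Lp_0$, and so

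$$G_s(z_i)=4Lp_0^T\hat p_s-4L^2p_0^TQ_sp_0\le C.$$

All integrals below are over $[t+d,t+2L]$. By (4.1), $\int(z_i^TQ\phi)^2/f\le C$ for each $i$. By (4.2), $\int|Q\phi|^2/f\le C$. Since $f_s=\Phi_s^TQ_s\phi_s$ and $\Phi_s-z_0$ is bounded, also $\int f=\int f^2/f\le C$. The Cauchy–Schwarz inequality yields $\int|Q\phi|\le C$.

Thus the total variations of $\hat p$ and $Q$ on this interval are at most $C$. It follows that $\int|\phi_r^T\hat p_s|\,dr\le\int f+C\le C$, which bounds $\hat p_s$ because the interval contains a period. So $f\le C$, and $S_{t+2L}\ge2\int\phi\phi^T/f\ge cI$. This bounds $Q$ at the endpoint, and hence on the whole interval. ∎

The second lemma says that a generic displacement of the estimate produces no narrow escapes. For $p\in\mathbb R^m$, positive definite $Q$ and $s\in[0,3L]$ define $w(s)=|Q\phi_s|$, $\theta(s)=Q\phi_s/w(s)$ and

$$F(s,x)=\frac{1}{w(s)}\,\phi_s^T\Big[p+Q\Big(x-\int_0^s\phi\,dr\Big)\Big]=\beta(s)+\theta(s)^Tx.$$

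**4.3 Lemma.** *Let $R,\eta>0$ and finitely many points of $[0,3L]$ be given. There are $\epsilon,d_0,C>0$ with the following property. For every $(p,Q)$ there are a finite partition of $[0,3L]$ into closed intervals, with the given points among the endpoints, and a set $E\subset\mathbb R^m$ of Lebesgue measure at most $\eta$, such that for $|x|\le R$, $x\notin E$, and every interval $U$ of the partition:*

*(a) $|\min_UF(\cdot,x)|\ge\epsilon$;*

*(b) if $F(\cdot,x)$ has a zero in $U$, then $|F(\cdot,x)|\le1$ on $U$; if in addition the length $|U|$ is at most $d_0$, then $\max_Uw\le C\min_Uw$.*

Proof. The functions $wF(\cdot,x)$, $w^2$, $w^3\beta'$ and the components of $Q\phi$ and $w^3\theta'$ all belong to one finite dimensional space $\mathcal H$ of functions holomorphic near $[0,3L]$. This space does not depend on $p,Q,x$. We recall some standard properties of such a space.

By Hurwitz's theorem and compactness of the unit sphere, a nonzero $h\in\mathcal H$ has at most $\ell$ zeros, counted with multiplicity, in a fixed compact complex neighbourhood of $[0,3L]$. Compactness then gives $\max_{i\le\ell}|h^{(i)}(z)|\ge c\|h\|$ in that neighbourhood. Let $U$ have length $d\le d_0$, with $d_0$ small, and let $z$ lie within distance $d$ of $U$. On the disc $|s-z|\le4d$, $h$ differs from its Taylor polynomial of degree $\ell$ by at most $C\|h\|d^{\ell+1}$. Equivalence of norms on polynomials therefore gives, with uniform constants,

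$$\max_U|h|\asymp\max_{i\le\ell}|h^{(i)}(z)|d^i\asymp\max_{|s-z|\le4d}|h(s)|.\tag{4.3}$$

If $h$ has no zero within distance $d$ of $U$, Harnack's inequality for the positive harmonic function $\log(C\max_U|h|/|h|)$ gives

$$\max_U|h|\le C\min_U|h|.\tag{4.4}$$

The function $\beta$ and each component of $\theta$ have at most $\ell+1$ intervals of monotonicity. So $\theta$, and $\beta$ truncated at $\pm(R+2)$, have uniformly bounded variation. For $\epsilon_1\in(0,1)$ we can thus choose a partition, with a number of intervals bounded independently of $(p,Q)$, such that $|F(\cdot,x)|\le\epsilon_1$ on $U$ whenever $|x|\le R$ and $F(\cdot,x)$ has a zero in $U$.

Suppose that such a $U$ has length $d\le d_0$ and lies within distance $d$ of a complex zero $z$ of $w^2$. Apply (4.3) to $h=wF(\cdot,x)$ and to the components of $Q\phi$. For the index $i\le\ell$ maximizing $|Q\phi^{(i)}(z)|d^i$ we find

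$$|h^{(i)}(z)|\le C\epsilon_1|Q\phi^{(i)}(z)|,\qquad Q\phi^{(i)}(z)\ne0.$$

Now $h^{(i)}(z)$ is an affine function of $x$ with gradient $Q\phi^{(i)}(z)$. Taking real or imaginary parts, we see that $x$ lies in a slab of width $C\epsilon_1$ determined by $(z,i)$. There are at most $\ell(\ell+1)$ such slabs, however fine the partition is. Fix $\epsilon_1$ so that they cover measure at most $\eta/2$ of the ball $|x|\le R$. Outside the slabs, (b) follows from (4.4) applied to $w^2$.

For (a), the set $\{x:\min_UF(\cdot,x)>-\epsilon\}$ is convex. Since $|\theta|=1$, any of its points with $\min_UF(\cdot,x)<\epsilon$ lies within $2\epsilon$ of its boundary. Inside the ball these points have measure at most $C_R\epsilon$. For small $\epsilon$ their union over all $U$ has measure at most $\eta/2$. ∎

**4.4 Proposition.** *For all $A,K\ge1$ there are $a_0,\delta>0$ such that from every state of class $(a,A)$ with $a\ge a_0$ and $B\le K$, the probability of breakdown is at least $\delta$.*

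Proof. Otherwise there is a sequence of such states with $a\to\infty$ and breakdown probability tending to zero. Limits below are taken along this sequence, and we pass freely to subsequences. By periodicity we may assume $t\in[0,L)$.

A silent interval of bounded length has probability bounded below. So the silent solutions eventually exist on any bounded interval, and the breakdown probabilities of the states they reach there still tend to zero. By 4.1 these states satisfy the same hypotheses with larger $A$ and $K$.

*Step 1: reduction to $Q\to0$.* By lemma 4.2 the silent solutions are uniformly bounded on $[t+L,t+2L]$. On that interval $\int|Q\phi|^2/f$ is half the decrease of $\operatorname{tr}Q$. Hence the oscillation of $\hat p$ is at most $C(\int f)^{1/2}$, and

$$Lp_0^T\hat p_{t+L}\le\int f+C\Big(\int f\Big)^{1/2}.$$

The left side equals $L\nu/a+o(1)$, so $\int f\ge c$. The functions $f$ are uniformly Lipschitz. We may therefore assume that $f\ge c$ on a fixed interval $J$, and that $(\hat p_s,Q_s)\to(\bar p_s,\bar Q_s)$ uniformly on $J$.

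Suppose that $\bar\gamma=\bar Q_u\phi_u/(\phi_u^T\bar p_u)\ne0$ for some $u\in J$. Then $\phi_u^T\bar\gamma>0$, so the silent equations started at time $u$ from $(\bar\gamma,\bar\gamma\bar\gamma^T)$ have a solution with $f>0$ on some interval $[u,u+2d]$, $d\le L$. These equations are homogeneous of degree one in $(\hat p,Q)$. For large $N$ the solution from $(\bar p_u+N\bar\gamma,\bar Q_u+N\bar\gamma\bar\gamma^T)$ therefore has $|\hat p_{u+2d}|\ge2cN$, with $c$ independent of $N$.

For fixed $N$, (2.5) and continuous dependence provide $d'\in(0,d)$ with the following property. Far along the sequence, any $N$ events in $(u,u+d']$ followed by silence give $|\hat p_{u+2d}|\ge cN$. Since $a\to\infty$, the state at $u+d'$ is eventually of class $(a,A')$ with $A'$ independent of $N$. Choose $N$ with $cN>C(A',d)$. By lemma 4.2, continued silence then leads to breakdown by time $u+d'+3L$. This pattern of events has probability bounded below, a contradiction.

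Hence $\bar Q_s\phi_s=0$ on $J$. By (2.2), $\bar Q$ is constant on $J$. It is then zero, because the values of $\phi$ on $J$ span $\mathbb R^m$.

We replace our states by those reached at a fixed point of $J$, which we take as time $0$. Denote them by $(p,Q)$. Now $Q\to0$, $p\to\bar p$ and $B\le K$, and $\bar f(s)=\phi_s^T\bar p$ is positive at $0$. In a silent period $\hat p$ moves by $o(1)$, so $\bar f\ge0$ everywhere. Being analytic, $\bar f$ has finitely many zeros per period.

*Step 2: a pattern of events.* Let $s^*\in[2L,3L]$ attain the minimum defining $B$. We may assume $\theta(s^*)\to\theta_*$. Since $\theta(s^*)^T\Phi=B\le K$ and $\Phi/a\to p_0$,

$$\langle\theta_*^T\phi\rangle=\theta_*^Tp_0\le0.$$

So $\theta_*^T\phi$ takes negative values. Choose compact intervals $J_0=[0,s_0]\subset[0,L)$ and $J_1\subset(L,2L)$ on which $\bar f>0$, with $\theta_*^T\phi<0$ on $J_1$.

We condition on exactly $m-1$ events in the interior of $J_0$, exactly $N$ in the interior of $J_1$, and no others in $[0,3L]$. For fixed $N$ this has a fixed positive probability. Let $\xi$ be an auxiliary independent variable, uniform on $[0,1]$. With $\tau_i$ the event times, put

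$$x(s)=\xi p_0+\sum_{\tau_i\le s}\frac{\phi_{\tau_i}}{\bar f(\tau_i)},\qquad b(s)=F(s,x(s)).$$

Then $b\to\infty$ uniformly on $J_0\cup J_1$. Also $b(s^*)\le K+C-cN$, and we fix $N$ so that this is negative.

Outside $J_0\cup J_1$ the function $x(s)$ takes two values, $x_1$ before $J_1$ and $x_2$ after it. Their laws have bounded support and do not vary along the sequence. They are also absolutely continuous. Indeed, with $k=\phi/\bar f$, the Jacobian of $x_1$ with respect to $(\xi,\tau_1,\dots,\tau_{m-1})$ is the analytic function

$$\det\big(p_0,k'(\tau_1),\dots,k'(\tau_{m-1})\big).$$

If $v^Tk'=0$ on $J_0$, then $v^T\phi$ is a multiple of $\bar f$, so $v$ is a multiple of $\bar p$. Thus the values of $k'$ span $\bar p^\perp$. Since $\bar p^Tp_0=\langle\bar f\rangle>0$, the Jacobian is not identically zero, and $x_1$ has a density. So has $x_2$, because $x_2-x_1$ is independent of $x_1$.

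Apply lemma 4.3 with the endpoints of $J_0,J_1$ as given points, with $R$ a bound for $|x_1|$ and $|x_2|$, and with $\eta$ small. With conditional probability at least $\frac12$, neither $x_1$ nor $x_2$ lies in $E$. We show that the solution then breaks down by time $3L$, far along the sequence. This is the required contradiction. Suppose that it survives. All estimates below are uniform in $\xi$ and the event times.

*Step 3: breakdown.* Let $U=[s_1,s_2]$ be the first interval of the partition with $\min_Ub<\epsilon$. It exists because $b(s^*)<0$, and it is not contained in $J_0\cup J_1$. We have $b\ge\epsilon$ on $[0,s_1]$. By 4.3(a), $b(s_3)\le-\epsilon$ for some $s_3\in U$. By 4.3(b), $|b|\le1$ on $U$. Hence $\max_U\bar f\to0$, so $|U|\to0$ and

$$\max_Uw\le C\min_Uw.\tag{4.5}$$

Define $X_s$, $X^0_s$ and $M_s$ by

$$(1+\xi/a)\hat p_s=p+QX_s,\qquad X^0_s=x(s)-\int_0^s\phi\,dr,\qquad Q_s=M_sQ.$$

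Then $M_0=I$ and $X_0=\xi\Phi/a=X_0^0+o(1)$. The algorithm becomes

$$dX=(1+\xi/a)M^T\phi\,(dn/f-ds),\qquad dM=\gamma\phi^TM\,(dn/f-2\,ds),\tag{4.6}$$

with

$$\gamma_s=M_sQ\phi_s/f_s,\qquad(1+\xi/a)f_s/w(s)=b(s)+\theta(s)^T(X_s-X^0_s).$$

Consider $s\le s_1$, for as long as $\|M\|\le2$ and $|X-X^0|\le\epsilon/2$. There $|\gamma|\le8/\epsilon$ and $f\to\bar f$ uniformly. Moreover $\gamma\to0$ uniformly outside any neighbourhood of the zeros of $\bar f$, and in particular at the events. Therefore $\int|\gamma|\,ds\to0$. By (4.6), $M\to I$ and then $X-X^0\to0$, uniformly up to and including any first time at which one of the two bounds would fail. So the bounds do not fail, and these limits hold on all of $[0,s_1]$.

On $U$ we no longer control $M$, but $Q_r\le Q_{s_1}$ because there are no events. Hence $\phi_s^TQ_r\phi_s\le\phi_s^TM_{s_1}Q\phi_s\le Cw(s)$ for $r,s\in U$. The Cauchy–Schwarz inequality and (4.5) give

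$$|\phi_{s_3}^TQ_r\phi_r|\le C\sqrt{w(s_3)w(r)}\le Cw(s_3).$$

Integrating (2.1) from $s_1$ to $s_3$, we find

$$(1+\xi/a)\frac{f_{s_3}}{w(s_3)}=b(s_3)+\theta(s_3)^T(X_{s_1}-X^0_{s_3})+O(|U|)\le-\epsilon+o(1).$$

So $f_{s_3}<0$, contrary to survival. ∎

We can now prove the main result.

**4.5 Theorem.** *Assume (P), and start (2.1), (2.2) from any initial values as in 2.2.*

*(a) Almost surely on $\{\zeta=\infty\}$ we have $\hat p_t\to p_0$ and $tQ_t\to\Gamma^{-1}$, and (2.3) holds.*

*(b) If $P(\zeta=\infty)>0$, then conditionally on $\{\zeta=\infty\}$ the law of $\sqrt t(\hat p_t-p_0)$ tends to $N(0,\Gamma^{-1})$.*

Proof. (a) On $\{\zeta>t\}$, the martingale $\pi_t=P(\zeta<\infty\mid\mathcal F_t)$ equals the breakdown probability from the current state. By Lévy's zero-one law, $\pi_t\to0$ along rational times, a.s. on $\{\zeta=\infty\}$. Since $\Phi_t=tp_0+O(1)$ and $\nu_t/t\to1$, the state is eventually of class $(t,A)$ for a nonrandom $A$. Proposition 4.4 and right continuity give $B_t\to\infty$. Hence $g_t\le|\phi_t|/B_t\to0$, and theorem 3.2 applies. In particular $\gamma_t=O(1/t)$, which gives (2.3).

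(b) Let $Y=S(\hat p-p_0)=\Phi-Sp_0$. By (2.4),

$$dY=\phi y\,d\tilde n+\phi(1-2/f+y)\,dt.$$

On $\{\zeta=\infty\}$ we have $y=1+O(|\hat p-p_0|+1/t)$, and the drift is $O(|\hat p-p_0|^2+1/t)$ as in (3.1). Also $|\hat p_t-p_0|^2=o(1)|Y_t|/t$. The strong law for martingales gives, with random $C$ and $t_1$,

$$|Y_t|\le Ct^{3/5}+\tfrac14\int_{t_1}^t|Y_s|\,\frac{ds}{s}\qquad(t\ge t_1).$$

By Gronwall's inequality $Y_t=O(t^{3/5})$, so $\hat p_t-p_0=O(t^{-2/5})$. Substituting this rate in the equation for $Y$, we get

$$Y_t=\int_0^t\phi\,d\tilde n+O(t^{1/5})\quad\text{a.s. on }\{\zeta=\infty\}.\tag{4.7}$$

The increments of this integral over successive periods are independent and identically distributed, with covariance $LI$. The central limit theorem for such sums remains valid after conditioning on any event of positive probability (Rényi mixing). Since $S_t/t\to I$, (b) follows. ∎

## 5. The probability of breakdown

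Both alternatives of theorem 4.5 occur. A small initial gain makes breakdown unlikely when the initial values are accurate, but not in general.

**5.1 Theorem.** *Assume (P) and $m\ge2$.*

*(a) $P(\zeta<\infty)>0$ for all initial values.*

*(b) There are $p$, with $p^T\phi>0$ everywhere, and a positive definite $Q$ such that for the initial values $(p,Q/N)$ one has $\liminf_{N\to\infty}P(\zeta<\infty)>0$.*

*(c) There are $\rho_1,c,C>0$ such that $P(\zeta<\infty)\le Ce^{-cN}$ whenever the algorithm is started, at any time, from values with $|\hat p-p_0|+\|Q^{-1}/N-\Gamma\|\le\rho_1$.*

Proof. Fix a unit vector $v\perp p_0$, and let $h=v^T\phi$. This function is not constant, and $\langle h^2\rangle=1$.

(a) Let $u$ maximize $h$. Since $\langle\phi\phi^T\rangle=I$ and $\langle\phi_u^T\phi\rangle=1$,

$$\big\langle(\phi_u^T\phi)(h(u)-h)\big\rangle=0.$$

The second factor is positive almost everywhere, so $\phi_u^T\phi_{u'}<0$ for some $u'$. Choose $\kappa>0$ with $1+\kappa\phi_u^T\phi_{u'}<-1$.

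We may assume $P(\zeta=\infty)>0$. By theorem 4.5, at a sufficiently late time $t=u+jL$ the pair $(\hat p_t,tQ_t)$ is, with positive probability, as close to $(p_0,I)$ as we please. The map (2.5) with $N=\lceil\kappa t\rceil$ then moves $\hat p$ close to $p_0+\kappa\phi_u$, so that $\phi_{u'}^T\hat p<-\frac12$, and leaves $Q=O(1/t)$. In a silent period $\hat p$ moves by only $O(1/t)$, so the solution cannot survive one. Thus $N$ events in a sufficiently short interval, followed by a silent period, cause breakdown. This has positive conditional probability.

(b) For a small $\kappa\in(0,1)$, take

$$\hat p_0=\kappa p_0,\qquad S_0=N\big[p_0p_0^T+\kappa^2(I-p_0p_0^T)\big].$$

Then $\Phi_t=ap_0+O(1)$ with $a=\kappa N+t$, and $\nu_t=\kappa^2N+n_t$. With probability tending to one, $\kappa/2\le\nu_t/a\le3\kappa$ for all $t\le\kappa^2N$ before breakdown.

Suppose that $P(\zeta<\infty)\to0$ along a subsequence. By Doob's inequality $\sup_t\pi_t\to0$ in probability. By proposition 4.4, with probability tending to one we have $B_t>0$ and $g_t\le\frac18$ throughout $[0,\kappa^2N]$. When $B>0$,

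$$|\hat p|\le C\langle|\hat p^T\phi|\rangle=Cp_0^T\hat p,\qquad \nu=(a+O(1))\,p_0^T\hat p.$$

For large $N$ this gives $f\le C_1\kappa$, with $C_1$ depending only on $\phi$. Choose $\kappa\le1/(8C_1)$.

While $f\le\frac18$ and $g\le\frac18$ we have $y\ge4/f$, so $2/f-y\le-16$. By (2.4), the process $v^TS_tv+16\int_0^th^2ds$, stopped when one of these bounds fails or at breakdown, is a nonnegative local supermartingale. It starts at $\kappa^2N$. Yet with probability tending to one it reaches $16\kappa^2N-O(1)$. This contradicts the maximal inequality.

(c) Count time from the start. For small $\rho_1$, condition (i) of lemma 3.1 holds, after $N$ is multiplied by the constant arising from 2.3. The process $H$ is bounded by periodicity. For each entry $W^{ij}$ of $W$ and $|u|\le1$, the process $\exp(uW^{ij}_t-Cu^2t)$ is a supermartingale. With $u=\pm\min(1,\eta/C)$ this gives

$$P\big(|W^{ij}_t|>\eta(N+t)\text{ for some }t\big)\le2e^{-|u|\eta N}.$$

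So condition (ii) of the lemma fails with probability at most $Ce^{-cN}$. ∎

Since breakdown is the only way to fail, it is the only thing that has to be monitored. Let $p_t^{LS}$ be the recursive least squares estimate of [7, algorithm 3.1], and put $\Gamma(p)=\langle\phi\phi^T/p^T\phi\rangle$ in the original units.

**5.2 Corollary.** *Assume (P). After each breakdown, wait for the first later integer time $t$ at which $\phi_s^Tp_t^{LS}>0$ for all $s$, and restart from $\hat p_t=p_t^{LS}$, $Q_t^{-1}=t\,\Gamma(p_t^{LS})$. Then a.s. there are finitely many restarts and $\hat p_t\to p_0$. The law of $\sqrt t(\hat p_t-p_0)$ tends to $N(0,\Gamma^{-1})$.*

Proof. By [7, theorem 4.2], $p_t^{LS}\to p_0$ a.s. whenever $\phi$ is bounded and $t^{-1}\int_0^t\phi\phi^Tds$ has a positive definite limit. So every wait is finite. Call a restart good if its conditional breakdown probability is at most $\frac12$. By 5.1(c), a.s. all sufficiently late restarts are good. For each $j$, the probability that the restarts $j,j+1,\dots$ all take place and are all good is zero. Hence there is a last run. Theorem 4.5(a) and (4.7) apply to it by the Markov property at integer times. ∎

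**5.3 Example.** Assumption (P) holds for every model of linearly independent trigonometric polynomials with a common period and positive intensity. In particular it holds for $\phi_t=(1,1+\sin t)^T$, the example of [7], whenever $\lambda>0$. There the unmodified recursion is not almost surely convergent for any initial value, but almost every solution that exists for all time converges and satisfies (2.3). By 3.3, changing this regressor by feedback on a set of times of finite measure can destroy the convergence of surviving solutions.

## 6. Remarks

**6.1** On an interval where $\phi$ is constant, $f$ and $q$ are the mean and variance of a gamma law whose shape increases by $dn$ and whose rate increases by $dt$. So (2.1), (2.2) is a continuous time version, with identity link and static parameter, of the conjugate linear Bayes update of West, Harrison and Migon [11]. For $m=1$ the update is exact, $\hat p_t=\nu_t/\Phi_t$, and breakdown is impossible.

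**6.2** Survival can have probability zero. If $Q_0^{-1}\hat p_0=-\int_0^{t_1}\phi\,ds$, then survival up to $t_1$ would give $\Phi_{t_1}=0$, contradicting $\nu_{t_1}>0$. We have not characterized the initial values from which survival is possible.

**6.3** Example 3.3 shows that theorem 4.5 needs some restriction beyond (G). We do not know whether analyticity in (P) can be replaced by smoothness. The main obstacle is lemma 4.3, which rests on a uniform bound for numbers of zeros.
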